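# The capacity cost of short protection cycles in survivable networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study networks that reroute disrupted flow over slack reserved on directed cycles, and ask how much capacity is needed when the cycles must be short. Links fail one at a time, each link has the same capacity in both directions, and flows and slacks may be fractional. Suppose that an $n$-node network can reroute all of its demands after any failure on paths of at most $L$ links. We prove that, for every integer $k\ge1$, multiplying each capacity by $12k+13$ suffices for one fixed routing protected by directed cycles of $O(k^2(L\log n)^{1+1/k})$ arcs. The cycles can be found in polynomial time, and the logarithm can be dropped for planar networks. For cycles of at most $sL$ arcs, the worst-case cost ratio is $\Theta(1+\log L/\log s)$, provided that $3\le L\le\sqrt n$ and $s$ is at least a large constant times $\log^4 n$. Without length limits the worst-case ratio is exactly 3. The main tool is an approximate, length-bounded version of Seymour's sums of circuits theorem for arbitrary capacities.

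## 1 Introduction

A survivable network must continue to serve its demands when any single link fails. The cheapest way to achieve this is *global rerouting*, in which every demand may receive new paths after a failure. Protection on preconfigured cycles is much faster, because only the two ends of the failed link have to act. Since the work of Grover and Stamatelakis [8], a central question has been whether cycles can offer the speed of a ring with the capacity of a mesh.

Atamtürk and Rajan [1] proposed a simple model of cycle protection. Slack is reserved on directed cycles, and the flow on a failed arc is sent around the cycles that contain the reverse arc. They formulated hierarchical and integrated versions and compared them computationally. The model was extended to chords in [16].

The cycles in [1] may be arbitrarily long. A long cycle means a long detour, even if the failure could have been repaired within a few hops. The effect of length limits on cost has been studied experimentally, for cycles by Kodian, Sack and Grover [11] and for paths by Orlowski and Wessäly [14]. Here we determine its order of magnitude in the worst case, for single link failures and fractional slacks.

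We show that a constant multiple of the capacity of global rerouting suffices for cycles that are not much longer than the rerouting paths. If these paths have at most $L$ links, then cycles of $O(k^2(L\log n)^{1+1/k})$ arcs need only $O(k)$ times the capacity on every link. Conversely, there are planar networks in which a factor $k$ requires cycles of $L^{1+\Omega(1/k)}$ arcs, for fixed $k$ and large $L$.

Two earlier theorems are closest to ours. Seymour [18] characterized the nonnegative combinations of cycles by cut inequalities. His theorem allows arbitrary capacities and loses nothing, but gives no control over length. Parter and Yogev [15] proved that if every link lies in a cycle of at most $L$ links, then the links can be covered by cycles of length $L\,\mathrm{polylog}\,n$, each link being used $\mathrm{polylog}\,n$ times. Our result differs from theirs in three ways. First, capacities are arbitrary, whereas their construction routes over a breadth-first tree and treats all links alike. Second, our capacity factor does not depend on $n$, and its trade-off with length is matched by a lower bound. Third, our cycles have fractional weights, as in [1], while theirs are integral. Approximation algorithms for backup capacity, without the restriction to cycles, were given by Chekuri et al. [3].

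Section 2 describes the models and states the results. Section 3 proves the main theorem by an approximate pricing procedure for short cycles. Section 4 gives the lower bounds, and Section 5 lists open questions.

## 2 Designing survivable networks using short cycles

### 2.1 Two models

Let $G=(N,E)$ be a simple undirected graph with $n$ nodes. Each link $[ij]$ gives two arcs $(ij)$ and $(ji)$. For $c\in\mathbb R^E$ and $F\subseteq E$, let $c(F)=\sum_{e\in F}c_e$. The set of links with exactly one end in $S\subseteq N$ is $\delta(S)$. Logarithms are to base 2.

Each commodity has a source, a sink and a demand. A *routing* divides each demand fractionally among simple paths, and $x_{ij}$ denotes its total flow on arc $(ij)$. The routing *fits* $y\in\mathbb R^E_+$ if $x_{ij}\le y_{[ij]}$ for every arc.

We call $y$ *$L$-survivable* if, for every link $e$, there is a routing in $G-e$ that fits $y$ and uses paths of at most $L$ links. The routings for different failures may be unrelated. We say *survivable* when there is no limit on the paths.

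In the model of [1] there is a single routing $x$, together with a slack $z_C\ge0$ for each directed cycle $C$ of at least three arcs. We say that $z$ *protects $x$ within $y$* if, for every arc $(ij)$,

$$x_{ij}\le\sum_{C\ni(ji)}z_C, \tag{1}$$

$$x_{ij}+\sum_{C\ni(ij)}z_C\le y_{[ij]}. \tag{2}$$

In both models the cost is $h\cdot y$, where $h\in\mathbb R_+^E$. There are no routing costs. The *cost ratio* of an instance is the optimal cost of the cycle model divided by that of global rerouting. Our results hold whether capacities are integral in both models or continuous in both. Indeed, the upper bounds multiply capacities by integers, and the lower bounds compare an integral survivable vector with the continuous cycle model.

### 2.2 Cycles of unrestricted length

We begin with the simplest case, which also supplies a lemma needed later. A *packing* is a family of undirected cycles with nonnegative weights. Its *weight* is the sum of these weights, and its *load* on a link is the total weight of the cycles containing that link. Seymour's theorem [18] states that $u\in\mathbb R^E_+$ is the load of a packing if and only if

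$$u_e\le u(\delta(S)\setminus\{e\})\qquad\text{for all }S\subseteq N,\ e\in\delta(S). \tag{3}$$

Given $c\in\mathbb R_+^E$ and $B\subseteq E$, define for $e\notin B$

$$\lambda_e=\min\{c(\delta(S)\setminus(B\cup\{e\})):e\in\delta(S)\},\qquad b_e=\min\{c_e,\lambda_e\}.$$

Let $b_e=0$ for $e\in B$. We call $b$ the *cyclic part* of $c$ in $G-B$.

**Lemma 2.1.** *The vector $b$ is the load of a packing in $G-B$.*

*Proof.* By (3), every packing in $G-B$ with load $u\le c$ has $u\le b$. For $e\notin B$, the max-flow min-cut theorem gives such a packing with $u_e=b_e$. If $e\in\delta(S)$, then
$$b_e=u_e\le u(\delta(S)\setminus\{e\})\le b(\delta(S)\setminus\{e\}).$$
Thus $b$ satisfies (3), and it vanishes on $B$. ∎

**Theorem 2.2.** *If $y$ is survivable, then every routing that fits $y$ can be protected within $3y$ by cycles of unrestricted length. Without length limits, the supremum of the cost ratio is 3.*

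*Proof.* Define $\lambda$ and $b$ from $c=y$ and $B=\emptyset$. Let $e=[ij]$, and let $S\ni i$ attain $\lambda_e$. The commodities with source in $S$ and sink outside $S$ have total demand at most $\lambda_e$, since they survive the failure of $e$. Any other path using $(ij)$ also uses an arc entering $S$. This arc is not $(ji)$, because the path is simple, so these paths carry at most $\lambda_e$ in total. Hence
$$x_{ij}\le\min\{y_e,2\lambda_e\}\le2b_e.$$
Take a packing with load $2b$, and reserve each cycle in both directions with its full weight. This protects $x$ within $3y$.

For the lower bound, join two hubs $\alpha,\beta$ to nodes $v_1,\dots,v_m$. There are $m-2$ units of demand in each direction between the hubs, and one unit from $\beta$ to each $v_i$. Links at $\alpha$ cost 1 and links at $\beta$ cost 0. Capacity 1 on the former and 2 on the latter is survivable: after a failure, $m-1$ paths between the hubs remain, and at most one additional unit has to use them. This design costs $m$.

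In the cycle model, a cycle containing $(v_i\beta)$ also contains $(\alpha v_i)$. Therefore (1) and (2) give $y_{[\alpha v_i]}\ge x_{\alpha v_i}+x_{\beta v_i}$. The total flow entering the nodes $v_i$ is at least $m+2(m-2)$, so the cost is at least $3m-4$. ∎

### 2.3 Cycles of bounded length

Call $c\in\mathbb R_+^E$ *$L$-restorable* if, for every link $e$, there is a packing $Z_e$ of weight $c_e$ and load at most $c$ whose cycles all contain $e$ and have at most $L$ links. Equivalently, $c$ is a componentwise maximum of loads of packings of cycles with at most $L$ links. To obtain $Z_e$ from the second description, take a packing attaining the maximum at $e$ and keep its cycles through $e$.

The packings $Z_e$ share capacity, because links fail one at a time. Preconfigured cycles must all be present together. Seymour's theorem turns a maximum of loads into the load of one packing, and our task is to do this with short cycles.

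Call $\rho\ge1$ a *decomposition constant* of $G$ if, for all $c,d\in\mathbb R_+^E$ and $R>0$, there is $B\subseteq E$ such that

- $c(B)\le\rho\,(c\cdot d)/R$, and
- any two nodes in the same component of $G-B$ are joined by a path $Q$ of $G$ with $d(Q)\le R$.

Region growing [13, 5] gives $\rho=O(\log n)$ for every graph. The decomposition of Klein, Plotkin and Rao [10] gives $\rho=O(1)$ for planar graphs. In both cases $B$ can be computed in polynomial time. From now on, $\rho$ denotes one of these two values.

**Theorem 2.3 (sums of short circuits).** *Let $L\ge3$ and $k\ge1$ be integers, and let $c$ be $L$-restorable. There is a packing of cycles with $O(k^2(\rho L)^{1+1/k})$ links each whose load $u$ satisfies*
$$c\le u\le3(k+1)\,c.$$
*The implied constant is absolute. For rational $c$, the packing can be found in polynomial time.*

The proof is in Section 3. We first derive the consequence for network design.

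**Theorem 2.4.** *Let $L\ge2$ and $k\ge1$ be integers, and let $y$ be $L$-survivable. Let $x$ be any routing on paths of at most $L$ links, and suppose that it fits $w$. Then $x$ can be protected within*
$$w+6(k+1)(w+y)$$
*by directed cycles of $O(k^2(\rho L)^{1+1/k})$ arcs. In particular, if $x$ fits $y$, then $(12k+13)y$ suffices. Given rational data and the paths of $x$, the cycles can be found in polynomial time.*

*Proof.* Fix $e=[ij]$ and a routing in $G-e$ that fits $y$ and uses paths of at most $L$ links. Such a routing can be computed by linear programming in a layered copy of $G-e$.

Consider a commodity with demand $D>0$. Let $P$ be one of its paths in $x$ that uses $e$, with flow $f_P$. Let $Q$ be one of its paths in the failure routing, with flow $g_Q$. The symmetric difference $P\triangle Q$ has even degrees and contains $e$. It therefore contains a cycle through $e$ with at most $2L$ links. Give this cycle weight $f_Pg_Q/D$.

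Taking all commodities and all such pairs gives a packing with load $x_{ij}+x_{ji}$ on $e$, and load at most $2w+2y$ everywhere. Let $c$ be the componentwise maximum of these loads over all $e$. Then $c$ is $2L$-restorable, $c\le2(w+y)$, and $c_{[ij]}\ge x_{ij}$ for every arc. Apply Theorem 2.3 and reserve each resulting cycle in both directions with its full weight. ∎

The routing $x$ may be chosen without regard to failures. In particular, let $w$ be a cheapest unprotected design with paths of at most $L$ links. Then $h\cdot w\le h\cdot y$ for every $L$-survivable $y$. The cost ratio $12k+13$ is thus achieved even by the hierarchical approach, in which the routing is fixed before the cycles.

The next theorem shows that integrating the two decisions cannot improve the order of this bound. Let $\Gamma(n,L,s)$ be the supremum of the cost ratio over networks with at most $n$ nodes, when global rerouting uses paths of at most $L$ links and protection cycles have at most $sL$ arcs.

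**Theorem 2.5.** *There is an absolute constant $C_0$ such that, for $3\le L\le\sqrt n$ and $s\ge C_0\log^4n$,*
$$\Gamma(n,L,s)=\Theta\!\left(1+\frac{\log L}{\log s}\right).$$
*For planar networks the same holds whenever $3\le L\le\sqrt n$ and $s\ge C_0\log^3L$.*

The proof is in Section 4.

## 3 Pricing short cycles

Associate dual vectors $p,q\in\mathbb R^E_+$ with the lower and upper bounds in Theorem 2.3. Call a cycle $C$ *profitable* if $p(C)>q(C)$. We will find a short profitable cycle whenever $p\cdot c>3(k+1)\,q\cdot c$.

We do not use the pricing routine of [1], which looks for a negative directed cycle with at least three arcs. For arbitrary arc weights that problem is NP-hard [9]. Our procedure needs only negative cycles in undirected graphs, which can be found in polynomial time by matching methods [17, Chapter 29].

The procedure examines a geometric sequence of scales. At each scale it cuts the network into pieces of small diameter. If a piece contains a sufficiently profitable cycle, it shortens that cycle. Otherwise Lemma 2.1 bounds the profit of the cyclic part, and the rest of the capacity is passed to the next scale in a restorable vector of small total size.

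### 3.1 Shortening a profitable cycle

The first lemma cuts a cycle into paths and closes one of them. This is a familiar device, used for example in algorithms for minimum-ratio cycles [12].

**Lemma 3.1.** *Let $0<r\le R$ and $d_e=\max\{p_e+q_e,r\}$ for all $e\in E$. Let $C$ be a cycle whose links have $d_e\le R$ and whose nodes are pairwise within $d$-distance $R$ in $G$. If*
$$p(C)-q(C)>d(C)/10, \tag{4}$$
*then $G$ has a profitable cycle with at most $22R/r$ links.*

*Proof.* Every link has $d_e\ge r$. If $d(C)<21R$, take $C$ itself.

Otherwise, cut successive paths of $d$-length in $[10R,11R)$ from $C$ until less than $10R$ remains, and append what remains to the last path. This divides $C$ into at least two paths with $d$-lengths in $[10R,21R)$. By (4), one of them, $P$, satisfies $p(P)-q(P)>d(P)/10\ge R$.

Join the ends of $P$ by a path $Q$ with $d(Q)\le R$. Since $|p_e-q_e|\le d_e$,
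$$p(P\triangle Q)-q(P\triangle Q)\ge p(P)-q(P)-d(Q)>0.$$
The set $P\triangle Q$ is a union of link-disjoint cycles and has at most $22R/r$ links. One of these cycles is profitable. ∎

### 3.2 Carrying the remainder

Deleting a set $B$ of small capacity can remove many other links from the cyclic part. For instance, deleting one link of a ring removes all of them. The following lemma shows that the affected links can be carried by short cycles whose total weight is proportional to $c(B)$. This is the step that handles arbitrary capacities.

**Lemma 3.2.** *Let $c$ be $L$-restorable, $B\subseteq E$ and $0<\varepsilon<1$. Let $b$ be the cyclic part of $c$ in $G-B$. There is an $L$-restorable vector $c'\le c$ such that*

1. *$c'_e=c_e$ for $e\in B$;*
2. *$c'\ge(1-\varepsilon)c-2b$;*
3. *$c'(E)\le3L\,c(B)/\varepsilon$.*

*Proof.* We select subfamilies of the packings $Z_e$, of total weight at most $3c(B)/\varepsilon$, and let $c'$ be the componentwise maximum of their loads (zero if none is selected). Then $c'$ is $L$-restorable, $c'\le c$, and property 3 holds.

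First select $Z_e$ for every $e\in B$. These packings have total weight $c(B)$ and ensure property 1. Property 2 is trivial for links with $b_e=c_e$. It remains to treat
$$F=\{e\notin B:c_e>\lambda_e\},$$
on which $b_e=\lambda_e$.

*Cuts and exits.* Take a rooted Gomory–Hu cut tree [6] for the capacities $c$ on $G-B$. It gives sets $S_e$ for $e\in F$, any two of which are nested or disjoint, such that
$$e\in\delta(S_e),\qquad c(\delta(S_e)\setminus(B\cup\{e\}))=\lambda_e.$$
Let $Z'_e$ consist of the cycles of $Z_e$ that avoid $\delta(S_e)\setminus(B\cup\{e\})$. Its weight $\gamma_e$ satisfies
$$\gamma_e\ge c_e-\lambda_e. \tag{5}$$

Traverse a cycle of $Z'_e$, starting with $e$ in the direction that enters $S_e$. The cycle can leave $S_e$ only by a link of $B$. Hence the node at which it first takes a link of $B$ lies in $S_e$. Call this node its *exit*.

For $U\subseteq N$, let $\nu_e(U)$ be the weight of the cycles of $Z'_e$ with exit in $U$, and let
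$$\mu(U)=\sum_{v\in U}c(\delta(\{v\})\cap B).$$
Since $Z'_e$ has load at most $c$,
$$\nu_e(S_e)=\gamma_e,\qquad\nu_e(U)\le\mu(U),\qquad\mu(N)=2c(B). \tag{6}$$

*Selection.* Scan $F$ in order of nonincreasing $|S_e|$. The *parent* of $e$ is the most recently selected link $f\in F$ with $S_f\supseteq S_e$, if there is one. Select $e$, and with it $Z'_e$, if it has no parent or if its parent $f$ satisfies
$$\nu_f(S_e)<(1-\varepsilon)\gamma_e. \tag{7}$$

If $e$ is selected, property 2 at $e$ follows from (5). Suppose that $e$ is not selected, and let $f$ be its parent. A cycle of $Z'_f$ with exit in $S_e$ starts outside $S_f\supseteq S_e$ and reaches its exit without using $B$. It therefore contains a link of $\delta(S_e)\setminus B$. Among these cycles, those that avoid $e$ have weight at most $\lambda_e$. So the load of $Z'_f$ on $e$ is at least
$$\nu_f(S_e)-\lambda_e\ge(1-\varepsilon)\gamma_e-\lambda_e\ge(1-\varepsilon)c_e-2\lambda_e.$$
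This proves property 2.

*Total weight.* The parent relation makes the selected links of $F$ a forest. If two selected links have intersecting sets, then the later set is contained in the earlier one, and following parents from the later link leads to the earlier link. Consequently, the children of a selected link have disjoint sets, and the sets
$$U_f=S_f\setminus\bigcup_{e\text{ a selected child of }f}S_e$$
are pairwise disjoint as $f$ ranges over the selected links. By (6) and (7),
$$\gamma_f=\nu_f(S_f)\le\mu(U_f)+(1-\varepsilon)\sum_{e\text{ a selected child of }f}\gamma_e.$$
Summing over the selected links gives $\varepsilon\sum_f\gamma_f\le\mu(N)=2c(B)$. The total selected weight is therefore at most $c(B)+2c(B)/\varepsilon\le3c(B)/\varepsilon$. ∎

### 3.3 Combining the scales

We may assume that $k\le\log(\rho L)$. For larger $k$, Theorem 2.3 follows from the case $k_0=\lfloor\log(\rho L)\rfloor$, because $(\rho L)^{1/k_0}\le4$. Put
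$$T=k+1,\qquad M=12000\,T(T+2)\rho L.$$
Choose a rational $\sigma>0$ with $M\le\sigma^k\le2M$. Then $\sigma\ge2$. Define
$$\Lambda=22\,\sigma^{T}\le22(2M)^{1+1/k}=O\big(k^2(\rho L)^{1+1/k}\big).$$
We have not tried to optimize the constants.

**Proposition 3.3.** *Let $c$ be $L$-restorable, and let $p,q\in\mathbb R_+^E$ satisfy $p\cdot c>3T\,q\cdot c$. Then there is a profitable cycle with at most $\Lambda$ links. For rational data it can be found in polynomial time.*

*Proof.* Let $a=p+q$, so that $a\cdot c>0$. Define scales
$$r_t=\sigma^tr_0,\qquad R_t=r_{t+T}.$$
Take $r_0>0$ so small that $R_0$ is less than every positive entry of $a$, and $r_0\,c(E)\le a\cdot c/400$.

For a link with $a_e>0$, let $\tau(e)$ be the first index with $r_{\tau(e)}\ge a_e$. Then $\tau(e)>T$. Call $e$ *active* in round $t$ if $r_t<a_e\le R_t$. This happens in exactly the $T$ rounds $\tau(e)-T,\dots,\tau(e)-1$. Let $t^*$ be the largest value of $\tau(e)$.

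Start with $c^0=c$. In round $t=0,\dots,t^*-1$, put
$$d^t_e=\max\{a_e,r_t\},\qquad V_t=\sum_{e\in E}c^t_e\min\{d^t_e,R_t\}.$$
Apply the definition of $\rho$ with lengths $d^t$ and diameter $R_t$, using capacity $c^t_e$ on links with $a_e\le R_t$ and capacity zero on the others. Add all links with $a_e>R_t$ to the resulting set, and call it $B_t$. Since $\rho\ge1$,
$$c^t(B_t)\le\rho V_t/R_t. \tag{8}$$
Let $b^t$ be the cyclic part of $c^t$ in $G-B_t$. Obtain $c^{t+1}\le c^t$ from Lemma 3.2 with $\varepsilon=1/(10T)$.

If, in some round, a cycle of $G-B_t$ satisfies (4) with $d=d^t$, then Lemma 3.1 gives a profitable cycle with at most $22R_t/r_t=\Lambda$ links. Suppose that this never happens. We derive a contradiction from three estimates involving
$$\Pi=\sum_{t=0}^{t^*}r_t\,c^t(E).$$

*The remainders are small.* By property 3 of Lemma 3.2 and (8),
$$r_{t+1}c^{t+1}(E)\le\eta V_t,\qquad\text{where }\ \eta=\frac{30T\rho L}{\sigma^k}\le\frac1{400(T+2)}.$$
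The links with $a_e\le r_t$ contribute at most $r_tc^t(E)$ to $V_t$. A link $e$ contributes at most $a_ec_e$ in each of its $T$ active rounds. In the rounds before these it contributes at most $R_tc_e$, with $R_t<a_e$, and this geometric series sums to at most $2a_ec_e$. Hence $\sum_tV_t\le\Pi+(T+2)\,a\cdot c$, and
$$\Pi\le r_0c(E)+\eta\Pi+\eta(T+2)\,a\cdot c\le\frac{\Pi}{2}+\frac{a\cdot c}{200}.$$
Thus
$$\Pi\le(p\cdot c+q\cdot c)/100. \tag{9}$$

*The cyclic parts have little profit.* By Lemma 2.1, $b^t$ is a nonnegative combination of cycles of $G-B_t$. None of them satisfies (4), so
$$10\,(p-q)\cdot b^t\le d^t\cdot b^t\le(p+q)\cdot b^t+r_tc^t(E).$$
That is, $9\,p\cdot b^t\le11\,q\cdot b^t+r_tc^t(E)$. A link outside $B_t$ is either active or has $q_e\le r_t$. Therefore
$$q\cdot b^t\le\sum_{e\text{ active in round }t}q_ec_e+r_tc^t(E).$$
Summing over the rounds gives
$$9\sum_tp\cdot b^t\le11T\,q\cdot c+12\,\Pi. \tag{10}$$

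*Most of the profit is accounted for.* Let $p_e>0$ and $\tau=\tau(e)$. Before its active rounds, $e$ belongs to every $B_t$. So $c_e^{\tau-T}=c_e$, by property 1 of Lemma 3.2. Applying property 2 in the $T$ active rounds gives
$$c_e^{\tau}\ge(1-\varepsilon T)c_e-2\sum_tb^t_e.$$
Multiply by $p_e$, use $p_ec_e^\tau\le r_\tau c_e^\tau$, and sum over $e$. Since $\varepsilon T=1/10$,
$$\frac9{10}\,p\cdot c\le2\sum_tp\cdot b^t+\Pi. \tag{11}$$

Together, (9), (10) and (11) give
$$\frac9{10}\,p\cdot c\le\frac{22}9\,T\,q\cdot c+\frac{11}{300}(p\cdot c+q\cdot c).$$
Hence $0.86\,p\cdot c\le2.5\,T\,q\cdot c$, contradicting $p\cdot c>3T\,q\cdot c$.

It remains to check the running time. The initial packings $Z_e$ are hop-limited flows, which can be computed by linear programming in a layered graph. All later packings are subfamilies of these, with unchanged weights. The number of rounds is polynomial in the input size because $\sigma\ge2$. Each round needs one decomposition, one cut tree, and one search for a negative cycle in the undirected graph $G-B_t$ with weights $d^t/10-p+q$. The constructions in Lemmas 3.1 and 3.2 also take polynomial time. ∎

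### 3.4 Generating the cycles

*Proof of Theorem 2.3.* By Farkas' lemma, a packing of cycles with at most $\Lambda$ links and load between $c$ and $3Tc$ exists if and only if the system
$$p,q\ge0,\qquad p\cdot c-3T\,q\cdot c\ge1,\qquad p(C)\le q(C)\ \text{ for all cycles }C\text{ with }|C|\le\Lambda$$
has no solution. Proposition 3.3 shows that it has none. It also finds, in polynomial time, a violated cycle inequality for any rational point that satisfies the other inequalities.

We finish by a standard use of the ellipsoid method [7, 2]. With this separation routine, the method establishes infeasibility after generating polynomially many cycle inequalities. The system restricted to those inequalities is already infeasible. By Farkas' lemma again, the required packing exists on the generated cycles, and a linear program of polynomial size finds it. ∎

## 4 Worst-case networks

The lower bound uses a path with detours at many scales. A long cycle can combine many detours and so avoid the path. A short cycle must follow the path for most of the distance spanned by its detours.

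**Theorem 4.1.** *Let $s\ge1$ and $\Delta=\lceil6s\rceil$. Let $L$ be an integer such that*
$$J=\left\lfloor\frac{\log(L/2)}{\log\Delta}\right\rfloor\ge1.$$
*There is a planar graph with at most $L^2$ nodes that has the following properties.*

1. *The all-ones vector is $L$-restorable, but every packing of cycles with at most $sL$ links and load at least 1 everywhere has load at least $J/2$ on some link.*
2. *For suitable demands and costs, the all-ones vector is $L$-survivable, but every design protected by cycles of at most $sL$ arcs costs at least $J/4$ times as much.*

*Proof.* Start with a *base path* of $W=\Delta^J\le L/2$ links. For each $j=1,\dots,J$, divide it into consecutive intervals of $\Delta^j$ links. Join the ends of every interval $I$ by a new path of $\lceil L/2\rceil$ links, called the *ear* of $I$.

Any two intervals are nested or link-disjoint, so the graph is planar. There are at most $W/5$ ears, so it has at most $L^2$ nodes. Each ear forms a cycle of at most $L$ links with its interval. Thus the all-ones vector is $L$-restorable.

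Let $C$ be a cycle with at most $sL$ links. It contains each ear entirely or not at all, and it contains at most $2s$ ears. Let $\mathcal I(C)$ be the set of their intervals. We claim that the number of base links of $C$ is at least
$$\frac12\sum_{I\in\mathcal I(C)}|I|. \tag{12}$$

Let $I$ be maximal in $\mathcal I(C)$. The members of $\mathcal I(C)$ properly contained in $I$ have total size at most $2s|I|/\Delta\le|I|/3$. Consider a base link $e\in I$ that lies in none of them. Split the base path at $e$, and place the interior of each ear on the side of its left end. The resulting cut consists of $e$ and one link from each ear whose interval contains $e$. The cycle $C$ contains exactly one of these ears and crosses the cut an even number of times, so it contains $e$.

Thus $C$ contains at least $2|I|/3$ links of $I$. The members of $\mathcal I(C)$ contained in $I$, including $I$ itself, have total size at most $4|I|/3$. Summing over the maximal intervals proves (12).

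The intervals have total size $JW$. By (12), if every ear lies in cycles of total weight at least 1, then the total load on the $W$ base links is at least $JW/2$. This proves part 1.

For part 2, give cost 1 to the base links and cost 0 to the others. For each ear, create one unit of demand from its first interior node to the adjacent end of its interval. Route each demand on its direct link. If this link fails, send the demand around the rest of the ear and back along the interval. These links are otherwise unused. So the all-ones vector is $L$-survivable, and it costs $W$.

In any routing, at least one unit leaves the source on each ear. By (1), the directed cycles entering that source have total slack at least 1, and each of them contains the ear. The total slack on the base arcs is therefore at least $JW/2$. Each link has two arcs, so (2) gives a cost of at least $JW/4$. ∎

Every link of an ear has an end of degree two and is never a chord of a cycle. The lower bound therefore remains valid when cycles also protect their chords, as in [8, 16].

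*Proof of Theorem 2.5.* For the upper bound, take
$$k=\left\lceil\frac{4\log(\rho L)}{\log s}\right\rceil,$$
so that $(\rho L)^{1/k}\le s^{1/4}$. The cycles in Theorem 2.4 then have $O(k^2\rho\,s^{1/4}L)$ arcs. In general $k^2\rho=O(\log^3n)$, and for planar networks $k^2\rho=O(\log^2L)$. In either case, the assumption on $s$ ensures that the cycles have at most $sL$ arcs when $C_0$ is large enough. It also gives $\rho\le s$, so $12k+13=O(1+\log L/\log s)$.

For the lower bound, Theorem 4.1 gives a ratio of at least $J/4$ on at most $L^2\le n$ nodes when $J\ge1$. A triangle with unit costs and one unit demand gives a ratio of at least $1/3$. Both networks are planar, and $\max\{1/3,J/4\}=\Omega(1+\log L/\log s)$. ∎

For general graphs, the cycle length in Theorem 2.3 must depend on $n$, even when $L=4$. By Erdős's deletion argument [4], there is a bipartite graph $H$ with at most $m$ nodes, none of them isolated, that has $\Omega(m^{1+1/g})$ links and no cycle of length at most $g$. Add two adjacent hubs, each joined to one side of $H$. Every link now lies in a cycle of four links, so the all-ones vector is 4-restorable.

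A cycle of at most $g$ links must use one of the at most $m+1$ new links, and it covers at most $g$ links of $H$. Covering $H$ with such cycles therefore puts a load of $\Omega(m^{1/g}/g)$ on some link. A constant capacity factor thus requires $g=\Omega(\log m/\log\log m)$.

## 5 Conclusions

For single link failures and fractional slacks, one routing protected by directed cycles needs at most three times the capacity of global rerouting, and this factor is best possible. A constant factor still suffices when the cycles are limited to $O((L\log n)^{1+\epsilon})$ arcs, where $L$ is the hop limit of global rerouting and $\epsilon>0$ is fixed. In the range of Theorem 2.5, the trade-off between length and capacity is determined up to constants. Neither integrated routing nor the protection of chords improves its order.

Three questions remain open. Our bounds do not determine the ratio for small $s$, such as constant $s$ in planar networks. The constants in the length bound are large, and a practical column generation method would need a sharper analysis. Finally, we do not know whether Theorem 2.3 holds with integral cycle weights and a factor $O(k)$ when the capacities are integral.
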